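\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
\Large\bf Exact Sensitivity Analysis Without Exact Matching:\\ Continuous Exposures and Binary Outcomes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Matching on continuous confounders is almost never exact, so a matched study carries overt bias as well as possible hidden bias. We develop a finite-sample sensitivity analysis that accounts for both. It tests Fisher's sharp null under Rosenbaum's dose model, for a binary outcome and matched sets of any size formed without reference to the doses. First, for known overt bias, we show that conditioning on the dose order among the cases and the dose order among the controls gives a closed-form worst-case distribution, which can be sampled exactly in quadratic time. Second, for bounded doses with densities bounded above and below and Lipschitz overt bias, we bound the information carried by these orders independently of the set size. Against logistic alternatives the test then has optimal design sensitivity and detection rate, even with no matching at all. If the overt bias tends to zero, however slowly, the test attains the power envelope of randomization tests. Third, we retain finite-sample validity when the overt bias follows a model with unknown coefficients, and retain the power guarantees under an overlap condition. Fourth, we show that the conditioning is forced. No other reference set allows every allocation of doses to the cases and has this closed form for every overt bias, and without the conditioning the worst-case $p$-value is NP-hard to approximate.
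\end{abstract}

\section{Introduction}

\subsection{Motivating example}

\citet{zsh} studied early-life lead exposure and juvenile delinquency in 4,134 children, grouped into 2,007 matched sets. They proved that, with a binary outcome, the least favorable unmeasured confounder is the outcome itself. The resulting worst-case $p$-value passes $0.05$ near $\Gamma=1.25$, so small biases matter in this study.

Their theorem assumes that the units in a set have the same dose distribution apart from hidden bias. The matching variables, however, include home value and year of construction, and homes in one set could have been built twenty years apart. Differences of this kind are called overt bias. They are present in nearly every matched study, and they accumulate across sets. An overt bias that tends to zero can still drive the type I error rate to one (Section~\ref{sec:power}).

In their Appendix G, \citet{zsh} divide the problem into two steps. Quantifying the overt bias is left open. Incorporating a known overt bias is described as a direct adjustment of their method. We show that the natural adjustment, which reweights the permutations and keeps the same worst-case confounder, is invalid. A different test is needed, and we use it to address both steps.

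\subsection{Previous literature and our contributions}

For binary exposures, \citet{guo} showed that inexact matching can invalidate randomization tests, and \citet{jin} studies when they remain asymptotically valid. \citet{pimentel} reweight the permutations by propensity scores, as in the conditional permutation test of \citet{berrett}, and give a sensitivity analysis. With estimated scores, their bound on the level has a total variation error, which they show vanishes when the scores come from a much larger external sample. \citet{hsw} give a model-free asymptotic sensitivity analysis that uses the observed imbalance; see also \citet{hsg} on unknown propensity scores.

For continuous exposures, \citet{frazier} correct for inexact matching in pairs, asymptotically and without hidden bias. The sensitivity analyses of \citet{rosenbaum1989}, \citet{zsh}, \citet{zhangheng} and \citet{chiu} take units in the same set to share their measured confounders.

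We introduce the \emph{shuffle test}, whose reference set consists of all interleavings of the ordered list of cases with the ordered list of controls. Table~\ref{tab:summary} places the results. The main technical step is Theorem~\ref{thm:info}. In a set of $n$ units the test conditions on about $n\log n$ bits, yet under Condition~\ref{cond:main} these contain only a bounded amount of information about which doses went to the cases. For this reason the power results need no restriction on the number or sizes of the sets, and no rate for the quality of the matching.

\begin{table}[htbp]
\centering
\small
\caption{Finite-sample sensitivity analysis with continuous exposures and binary outcomes. The power results require Condition~\ref{cond:main}, and in the last row also Condition~\ref{cond:cal}.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Overt bias & Reference set & Result\\
\midrule
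None & All permutations & Closed form \citep{zsh}\\
Known & All permutations & NP-hard to approximate (Theorem~\ref{thm:hard})\\
Known & Shuffles & Closed form, optimal power (Theorems~\ref{thm:exact}, \ref{thm:power})\\
Unknown coefficients & Shuffles & Valid, oracle power (Theorem~\ref{thm:unknown})\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The use of Holley's inequality follows \citet{rosenbaum2002} and \citet{zsh}. Conditioning has been used to remove overt bias \citep{rosenbaum1984} and to raise design sensitivity \citep{rosenbaum2025}, with other conditioning events. Unknown coefficients are handled by the device of \citet{berger}. Our information bound is similar in spirit to the dimension-free bounds of \citet{han} for permutation mixtures, although the quantity and the proof differ.

\section{Review and Preliminary Results}

\subsection{Notation for inexactly matched studies}

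Set $i=1,\dots,I$ contains $n_i$ units, and $N=\sum_i n_i$. Unit $j$ of set $i$ has measured confounders $x_{ij}$, an unmeasured confounder $u_{ij}\in[0,1]$, a dose $Z_{ij}\in\mathbb{R}$ and an outcome $R_{ij}\in\{0,1\}$. It is a \emph{case} if $R_{ij}=1$ and a \emph{control} otherwise. Fisher's sharp null $H_0$ states that no outcome depends on the dose, so that the vector $R$ is fixed.

The sets are treated as fixed. They may be formed from confounders and outcomes, but not from doses. They may be of any size, and $I=1$ corresponds to no matching. Let $m_i$ be the number of cases in set $i$. We keep only the sets with $1\le m_i\le n_i-1$, and put
\[
k_i=\min(m_i,n_i-m_i),\qquad \nu=\sum_{i=1}^I k_i .
\]
The number $\nu$ plays the role of the sample size.

Let $\cZ$ collect the ordered doses $z_{i(1)}\le\dots\le z_{i(n_i)}$ of all sets. Let $\pi_i(j)$ be the rank of $Z_{ij}$ in its set, with ties broken at random. The ranks of the cases are $S_i=(S_{i1}<\dots<S_{im_i})$. Under the coordinatewise order, the possible values of $S=(S_1,\dots,S_I)$ form a distributive lattice. A statistic $T=T(S,\cZ)$ is \emph{isotonic} if it is nondecreasing in $S$. Examples are the dose sum $\sum_{i,j}Z_{ij}R_{ij}$, which gives the permutational $t$-test, and the number of cases whose dose exceeds a threshold.

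\subsection{The Rosenbaum model with overt bias}

In the model of \citet{rosenbaum1989}, doses are independent with densities proportional to $\eta(z,x_{ij})\exp(\gamma z u_{ij})$, where $\Gamma=e^{\gamma}\ge1$ is the sensitivity parameter. We write this as
\begin{equation}\label{eq:model}
f_{ij}(z)\propto h_i(z)\exp\{g_{ij}(z)+\gamma z u_{ij}\}.
\end{equation}
The factor $h_i$ is shared within a set and is always left unspecified. The functions $g=(g_{ij})$ describe the overt bias, whose size we measure by
\[
\|g\|=\max_{i,j,j'}\ \mathrm{Lip}(g_{ij}-g_{ij'}),
\]
where $\mathrm{Lip}$ denotes the Lipschitz constant in $z$. Exact matching gives $\|g\|=0$. Given $\cZ$, the sets are independent and
\begin{equation}\label{eq:perm}
\pr_{g,\gamma,u}(\pi_i\mid\cZ)\propto\exp\sum_{j=1}^{n_i}\big\{g_{ij}(z_{i(\pi_i(j))})+\gamma u_{ij}z_{i(\pi_i(j))}\big\}.
\end{equation}
When $\|g\|=0$, Corollary 1 of \citet{zsh} shows that $u=R$ maximizes every upper tail probability of an isotonic statistic under \eqref{eq:perm}. Their tool is the following inequality.

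\begin{lemma}[\citealp{holley}]\label{lem:holley}
Let $\mu,\mu'$ be positive probability mass functions on a finite distributive lattice, with $\mu'(s\vee s^*)\mu(s\wedge s^*)\ge\mu'(s)\mu(s^*)$ for all $s,s^*$. Then every nondecreasing function has at least as large a mean under $\mu'$ as under $\mu$.
\end{lemma}

\section{Sensitivity Analysis with Known Overt Bias}

\subsection{Finite-sample-exact sensitivity analysis via shuffles}

Let $O_i$ consist of two lists: the cases of set $i$ in order of increasing rank, and its controls in order of increasing rank. Write $O=(O_1,\dots,O_I)$. The assignment $\pi_i$ corresponds one-to-one to the pair $(S_i,O_i)$, and the assignments with a given $O_i$ are the \emph{shuffles} of the two lists. For example, suppose cases $A,B$ and controls $X,Y$ are observed in the order $XAYB$. The shuffles are then
\[
ABXY,\quad AXBY,\quad AXYB,\quad XABY,\quad XAYB,\quad XYAB .
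\]

\begin{definition}
For an isotonic statistic $T$ with observed value $t$, the shuffle $p$-value is
\[
p(g,\gamma)=\pr_{g,\gamma,R}(T\ge t\mid\cZ,O).
\]
The shuffle test rejects $H_0$ when $p(g,\gamma)\le\alpha$, where $0<\alpha<1$.
\end{definition}

\begin{theorem}\label{thm:exact}
Assume $H_0$ and model \eqref{eq:model} with arbitrary real-valued $g$, and let $T$ be isotonic.
\begin{enumerate}[(i)]
\item We have $\max_{u\in[0,1]^N}\pr_{g,\gamma,u}(T\ge t\mid\cZ,O)=p(g,\gamma)$. Hence the shuffle test has level $\alpha$ given $(\cZ,O)$ for every $u$.
\item If $\gamma'\ge\gamma+\|g'-g\|$, then $p(g,\gamma)\le p(g',\gamma')$ for every dataset.
\item After preprocessing at a cost of order $\sum_i m_i(n_i-m_i)$ arithmetic operations, each exact draw from the worst-case distribution costs order $N$ operations.
\item If $\|g\|=0$, then $p(g,\gamma)$ equals the worst-case $p$-value of \citet{zsh}.
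\end{enumerate}
\end{theorem}

All proofs are in Appendix A. The idea behind (i) is that, within a class of shuffles, the $a$th case can overtake the $b$th control only at ranks $a+b-1$ and $a+b$. The odds of this exchange therefore do not depend on where the other units are.

Part (iii) gives a Monte Carlo test with the same finite-sample level. If $M'$ of $M$ independent draws are at least $t$, one reports $(1+M')/(1+M)$. Neither permanents nor Markov chain sampling are needed. Part (ii) shows that a bounded error in $g$ can be absorbed by adding it to $\gamma$.

\subsection{The power of the sensitivity analysis}\label{sec:power}

Following \citet{rosenbaum2004}, we evaluate power when the dose has an effect and there is no hidden bias. Suppose that independent units satisfy $\mathrm{logit}\,\pr(R=1\mid x,z)=a(x)+\beta z$, with $a$ arbitrary. Let the dose density of a control with confounders $x_{ij}$ be proportional to $h_i e^{g_{ij}}$. By Bayes' rule, given confounders and outcomes, the doses are independent with densities
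\begin{equation}\label{eq:alt}
f_{ij}(z)\propto h_i(z)\exp\{g_{ij}(z)+\beta zR_{ij}\}.
\end{equation}
Power refers to this law and to the test that uses this $g$, which Section~\ref{sec:unknown} estimates.

\begin{condition}\label{cond:main}
The doses lie in $[0,1]$ and follow \eqref{eq:alt}, with Lebesgue densities satisfying $c\le f_{ij}\le1/c$ for some $c\in(0,1)$. Moreover $\|g\|\le\varepsilon$.
\end{condition}

The concern is that $O_i$ might nearly determine $S_i$ in a large set, leaving nothing to test. The next theorem rules this out.

\begin{theorem}\label{thm:info}
Assume Condition~\ref{cond:main}. Let $P_i$ be the law of $(\cZ,S_i,O_i)$. Let $\widetilde P_i$ be the law with the same distributions of $(\cZ,S_i)$ and $(\cZ,O_i)$ under which $S_i$ and $O_i$ are independent given $\cZ$. For all $n_i$ and $m_i$, the Kullback--Leibler divergences satisfy
\[
\KL(P_i\,\|\,\widetilde P_i)+\KL(\widetilde P_i\,\|\,P_i)\le J:=8e^{\varepsilon}\varepsilon^2/c^2 .
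\]
\end{theorem}

The first term is the conditional mutual information between $S_i$ and $O_i$.

Let $\Psi$ be the power of the shuffle test based on the dose sum. Let $\Psi^*$ be the power of the most powerful test, possibly randomized, that has level $\alpha$ given $\cZ$ under the single null law $\pr_{g,\gamma,R}$. Any sensitivity analysis that is valid under \eqref{eq:perm} has power at most $\Psi^*$, whatever its statistic or computational cost. We call $\Psi^*$ the \emph{power envelope}.

\begin{theorem}\label{thm:power}
Consider a sequence of studies satisfying Condition~\ref{cond:main}, with $\alpha$ and $c$ fixed and $\varepsilon$ bounded. The number and sizes of the sets, the functions $h_i$ and $g$, and the values $\beta>\gamma\ge0$ may vary arbitrarily along the sequence.
\begin{enumerate}[(i)]
\item In every study, $\Psi\le\Psi^*\le\alpha+(\beta-\gamma)\sqrt{\nu}/4$.
\item If $(\beta-\gamma)\sqrt\nu\to\infty$, then $p(g,\gamma)\to0$ in probability, so $\Psi\to1$.
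\item If $\nu\to\infty$ and $\varepsilon\to0$, then $\Psi^*-\Psi\to0$.
\end{enumerate}
Part (iii) remains true if the shuffle test is run at a parameter $\gamma'\in[\gamma,\beta)$ with $\gamma'-\gamma=o(\nu^{-1/2})$, and at a level $\alpha'\le\alpha$ with $\alpha'\to\alpha$.
\end{theorem}

When $\gamma\ge\beta>0$, the law \eqref{eq:alt} is the null law with $u=(\beta/\gamma)R$, so no valid test has power above $\alpha$. Thus, for fixed $\beta$, the shuffle test has design sensitivity $e^\beta$, the largest possible. By (i) and (ii), its detection rate $\nu^{-1/2}$ is also optimal. Neither conclusion requires the matching to improve as the study grows.

Part (iii) requires no rate for $\varepsilon$, which distinguishes the shuffle test from two simpler options. One is to ignore the overt bias. If $H_0$ holds with $g_{ij}(z)=\varepsilon zR_{ij}$ and $u=R$, then part (ii), applied with $g=0$ and $\beta=\gamma+\varepsilon$, shows that this test rejects with probability tending to one whenever $\varepsilon\sqrt\nu\to\infty$. The other is to use the unadjusted test at $\gamma+\varepsilon$. That is valid, but if the overt bias is actually absent, it has power at most $\alpha$ whenever $\beta\le\gamma+\varepsilon$.

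\section{Sensitivity Analysis with Unknown Overt Bias}\label{sec:unknown}

\subsection{Quantifying overt bias in the presence of hidden bias}

Now suppose that
\begin{equation}\label{eq:param}
g_{ij}(z)=g^\theta_{ij}(z)=\theta^{T}\psi(z,x_{ij}),
\end{equation}
where $\psi$ is a known function with values in $\mathbb{R}^d$ and $\theta$ is unknown. The $h_i$ remain unspecified, and no density will be estimated. The choice $\psi(z,x)=zx$ covers the normal linear dose model and other generalized linear models with canonical link. We take $\psi$ to be bounded on the range of doses and confounders, and scale it so that $|\psi|\le1/4$. The \emph{matching discrepancy} is
\[
D=\max_{i,j,j'}\ \mathrm{Lip}\{\psi(\cdot,x_{ij})-\psi(\cdot,x_{ij'})\},
\]
which we assume finite. Then $\|g^\theta-g^{\theta'}\|\le D|\theta-\theta'|$.

An ordinary confidence set for $\theta$ is not valid here, because $u$ may be related to $x$ in any way. We instead use inequalities that hold for every $u$. Without looking at the doses, choose $L$ disjoint \emph{calibration pairs}, each consisting of a case and a control that share the same function $h$. The pairs may reuse units from the matched sets. If $h$ is common to all sets, a pair may join units from different sets, and pairs with dissimilar confounders are the informative ones.

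For pair $l$, let $z_l^-\le z_l^+$ be the two doses, and put $G_l=z_l^+-z_l^-$. Let $B_l$ indicate that the case has the higher dose, with ties broken at random. Define
\[
v_l=\{\psi(z_l^+,x_{\mathrm{case}})-\psi(z_l^-,x_{\mathrm{case}})\}-\{\psi(z_l^+,x_{\mathrm{control}})-\psi(z_l^-,x_{\mathrm{control}})\},
\]
so that $|v_l|\le1$. Given all the $z_l^{\pm}$, the $B_l$ are independent under \eqref{eq:model}, and
\begin{equation}\label{eq:pairs}
\pr(B_l=1)\le\expit(\theta^Tv_l+\gamma G_l).
\end{equation}

Fix $\delta\in(0,\alpha)$, $\rho\in(0,1/2)$ and a $\rho$-net $\cE$ of the unit sphere of $\mathbb{R}^d$ with $|\cE|\le(3/\rho)^d$. For $e\in\cE$, let $H_e=\{l:e^Tv_l\le-2\rho\}$. Let $\widehat\theta$ be any estimator, for example the coefficient of $v_l$ in a logistic regression of $B_l$ on $(v_l,G_l)$. Let $t_e$ be the smallest $t\ge0$ such that
\begin{equation}\label{eq:te}
\sum_{l\in H_e}\expit(\widehat\theta^Tv_l+\gamma G_l-t)\le\sum_{l\in H_e}B_l-\Big\{\frac L2\log\frac{|\cE|}{\delta}\Big\}^{1/2},
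\end{equation}
with $t_e=\infty$ if there is none. Finally, put
\[
r=\rho^{-1}\max_{e\in\cE}t_e,\qquad \widehat p=\delta+p\big(g^{\widehat\theta},\gamma+rD\big),
\]
and set $\widehat p=1$ if $r=\infty$. The calculation consists of $|\cE|$ one-dimensional root searches followed by one shuffle test.

\subsection{Finite-sample validity and oracle power}

Validity needs no further assumption. For power, the calibration pairs must carry information about $\theta$.

\begin{condition}\label{cond:cal}
Along a sequence of studies with $\nu\to\infty$, Condition~\ref{cond:main} holds with $g=g^\theta$, and the calibration units also follow \eqref{eq:alt} on $[0,1]$. The quantities $\alpha,c,d,\rho$ are fixed, $\theta$ and $D$ are bounded, and $\beta>\gamma$. Moreover $L\ge c\nu$, $\widehat\theta-\theta=O_P(L^{-1/2})$, and $\pr(\min_e|H_e|\ge cL)\to1$.
\end{condition}

The last two requirements express overlap. Suppose, for example, that the pairs are drawn independently from a fixed law, that $(v_l,G_l)$ has a nonsingular second moment matrix, and that $\pr(e^Tv_l<0)>0$ for every $e\ne0$. Then logistic maximum likelihood gives the rate, and compactness of the sphere gives the bound on $|H_e|$ for small enough $\rho$ and $c$. When $D\to0$, the calibration pairs cannot all be taken within the matched sets.

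\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:param}.
\begin{enumerate}[(i)]
\item Under $H_0$ and model \eqref{eq:model}, $\pr(\widehat p\le\alpha)\le\alpha$ for every isotonic statistic, every sample size, and all $\theta$, $h_i$ and $u$.
\item Use the dose sum and assume Condition~\ref{cond:cal}. If $\delta$ is fixed and $(\beta-\gamma)\sqrt\nu\to\infty$, then $\pr(\widehat p\le\alpha)\to1$.
\item Use the dose sum and assume Condition~\ref{cond:cal}, with $D\to0$ and $(\beta-\gamma)\sqrt\nu$ bounded away from zero. Let $\delta\to0$ slowly enough that $(D^2+\nu^{-1})\log(1/\delta)\to0$. Then $\pr(\widehat p\le\alpha)\ge\Psi^*-o(1)$.
\end{enumerate}
\end{theorem}

The probability in (i) is over the doses, with confounders and outcomes fixed. In (iii), the envelope $\Psi^*$ belongs to an oracle who knows $\theta$. The estimation error enters only through its product with $D$, so any improvement in the matching, however slow, makes that error asymptotically negligible.

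\section{Necessity of the Conditioning and Computational Hardness}\label{sec:hard}

One might hope to condition on less than $O$. Consider a single set with distinct doses, and fix $\gamma>0$. Call a collection $\cA$ of assignments \emph{complete} if every possible value of $S$ occurs in it. Say that $\cA$ \emph{has the closed form} if $u=R$ maximizes $\pr_{g,\gamma,u}(T\ge t\mid\cZ,\pi\in\cA)$ for every $g$, every isotonic $T$ and every $t$.

\begin{theorem}\label{thm:unique}
A complete collection $\cA$ has the closed form if and only if it is the class of shuffles of one list of cases and one list of controls. In particular, the collection of all permutations fails to have the closed form whenever the set has at least three units.
\end{theorem}

The failure occurs even for normal doses with equal variances. Take doses $0,1,2$, outcomes $R=(1,0,0)$ and $g_j(z)=(j-1)z\log10$. At $\gamma=0$, the rank vectors $123$, $132$, $213$, $231$, $312$, $321$ have weights $1$, $10^{-1}$, $10^{-1}$, $10^{-3}$, $10^{-3}$, $10^{-4}$, and
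\[
\cov(Z_1,Z_3)=\frac{0.1032^2-0.0044\times1.2021}{1.2021^2}>0 .
\]
The derivative of $E(Z_1)$ in $\gamma$ at zero is $\cov(Z_1,\sum_ju_jZ_j)$. For small $\gamma$, the confounder $u=(1,0,1)$ therefore gives the case a larger expected dose than $u=R$ does. With unequal variances, no fixed inflation of $\gamma$ repairs the problem.

\begin{proposition}\label{prop:amp}
For any $0<\gamma<\beta$ there is a triple, with one case and normal dose densities, that has the following properties. Take $I\to\infty$ independent copies, conditional on the same three doses, and use the dose sum.
\begin{enumerate}[(i)]
\item The test that refers $T$ to $\pr_{g,\beta,R}(\cdot\mid\cZ)$ rejects with probability tending to one under a null law whose hidden bias is only $\gamma$.
\item Under \eqref{eq:alt}, the test based on $\max_u\pr_{g,\gamma,u}(T\ge t\mid\cZ)$ has power tending to zero, while the shuffle test at $\gamma$ has power tending to one.
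\end{enumerate}
\end{proposition}

Thus the correct worst-case analysis over all permutations can be far less powerful than the shuffle test. It is also intractable in general.

\begin{theorem}\label{thm:hard}
Consider one set of $n$ units with a single case. Let $T$ be the dose of the case and let $\Gamma=2$. Suppose that the doses and the values $g_j(z_{(l)})/\log2$ are integers bounded by a polynomial in $n$. It is NP-hard to distinguish between
\[
\max_{u\in[0,1]^n}\pr_{g,\gamma,u}(T\ge t\mid\cZ)\ge1-2^{-n}
\quad\text{and}\quad
\max_{u\in[0,1]^n}\pr_{g,\gamma,u}(T\ge t\mid\cZ)\le2^{-n}.
\]
\end{theorem}

The reduction uses large sets and large overt biases. It resembles the hardness of deciding criticality in networks with interval arc lengths \citep{chanas}. The theorem concerns a different problem from the signomial program of \citet[Section 5]{zsh}, where the matching is exact and the outcome is continuous.

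\section{Discussion}

With a binary outcome, a finite-sample sensitivity analysis for doses does not require exact matching. It is enough to know or model the overt bias and to permute by shuffles. Under exact matching this recovers the existing analysis.

Three limitations remain. First, Theorem~\ref{thm:unknown} relies on model \eqref{eq:param}, and the size of its net is exponential in $d$. Second, we have not treated matching algorithms that use the doses, which impose further restrictions on the reference set. Third, the power results concern logistic alternatives and bounded doses. When $\varepsilon$ stays away from zero, we obtain the optimal rate but do not determine the efficiency constant.

\section*{Appendix A: Technical Proofs}

We drop the index $i$ when only one set is involved. The symbol $C$ denotes a constant that may change from line to line and does not depend on the number or sizes of the sets.

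\subsection*{A.1\quad Proof of Theorem~\ref{thm:exact}}

Let $j_1,\dots,j_m$ and $j'_1,\dots,j'_{n-m}$ be the ordered lists of cases and controls in one set. For a value $s$ of the case ranks, define the set of cells
\[
\cC(s)=\{(a,b):\text{$j_a$ is ranked above $j'_b$}\}=\{(a,b):1\le b\le s_a-a\}.
\]
Joins and meets of rank vectors correspond to unions and intersections of these sets. Every shuffle is reached from the lowest one by adding one cell at a time. Adding $(a,b)$ moves $j_a$ from rank $a+b-1$ to rank $a+b$, and moves $j'_b$ the other way. By \eqref{eq:perm}, this raises the log weight by
\begin{align*}
\lambda_{ab}={}&(g_{j_a}-g_{j'_b})(z_{(a+b)})-(g_{j_a}-g_{j'_b})(z_{(a+b-1)})\\
&+\gamma(u_{j_a}-u_{j'_b})(z_{(a+b)}-z_{(a+b-1)}).
\end{align*}
Pool the cells of all sets, and write $\lambda(\cC)$ for the sum of $\lambda$ over a set of cells $\cC$. Then
\[
\pr(S=s\mid\cZ,O)\propto\exp\lambda(\cC(s)).
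\]
If $\lambda'\ge\lambda$ in every cell, then for any $\cC$ and $\cC^*$,
\[
\lambda'(\cC\cup\cC^*)+\lambda(\cC\cap\cC^*)-\lambda'(\cC)-\lambda(\cC^*)=(\lambda'-\lambda)(\cC^*\setminus\cC)\ge0 .
\]
By Lemma~\ref{lem:holley}, every upper tail probability of $T$ is therefore nondecreasing in $\lambda$.

The choice $u=R$ maximizes all the $\lambda_{ab}$ at once, which proves (i). At $u=R$, replacing $(g,\gamma)$ by $(g',\gamma')$ increases $\lambda_{ab}$ by at least $(\gamma'-\gamma-\|g'-g\|)(z_{(a+b)}-z_{(a+b-1)})$, which proves (ii).

For (iii), put $w_j(z)=\exp\{g_j(z)+\gamma R_jz\}$. Let $W(0,0)=1$, let $W$ vanish at negative arguments, and define
\[
W(a,b)=W(a-1,b)\,w_{j_a}(z_{(a+b)})+W(a,b-1)\,w_{j'_b}(z_{(a+b)}).
\]
This is the total weight of the shuffles of the first $a$ cases with the first $b$ controls on the lowest $a+b$ doses. Start at $(m,n-m)$ and step backwards, each time choosing between the two terms in proportion to their values. The result is an exact draw.

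For (iv), if $\|g\|=0$ and $u=R$, the weight in \eqref{eq:perm} depends only on $S_i$. Hence $S$ and $O$ are independent given $\cZ$. \qed

\subsection*{A.2\quad Proof of Theorem~\ref{thm:info}}

We need two lemmas whose constants do not depend on the number of units.

\begin{lemma}\label{lem:var}
Let $\sigma$ be a random bijection from $m$ positions to $m$ units, with probability proportional to $\prod_aA(a,\sigma(a))$. Suppose that $A>0$ and
\[
A(a,j)A(b,j')\le e^{\varepsilon}A(a,j')A(b,j)\quad\text{for all }a,b,j,j'.
\]
If $\phi_a$ are functions of the unit and $\omega_a=\max\phi_a-\min\phi_a$, then
\[
\var\Big\{\sum_a\phi_a(\sigma(a))\Big\}\le2e^\varepsilon\sum_a\omega_a^2 .
\]
\end{lemma}

\begin{proof}
A \emph{system} is a set of positions and an equally large set of units, with the random bijection weighted by $A$. Conditioning on one match leaves a smaller system.

Take two systems with the same positions, whose units differ only in that the first contains $j$ and the second contains $j'$. The position of $j$ in the first has probabilities proportional to $A(a,j)V_a$. The position of $j'$ in the second has probabilities proportional to $A(a,j')V_a$. Here $V_a$ is the total weight of matching the common units to the positions other than $a$. The ratio of these two distributions lies in $[e^{-\varepsilon},e^\varepsilon]$, so the two positions can be coupled to agree with probability at least $e^{-\varepsilon}$.

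If they agree, the remaining systems are identical, and we give them the same bijection. If they do not, the remaining systems have the same units and differ in one position. We then repeat the step with the roles of positions and units exchanged, and continue until the first agreement. The expected number of steps is at most $e^\varepsilon$, and each step involves at most two positions. The two bijections therefore differ in at most $2e^\varepsilon$ positions on average.

Write $X_a=\phi_a(\sigma(a))$, and discard the terms with $\omega_a=0$. If $U,U'$ are independent copies of $\sigma(a)$, then
\[
\cov(X_a,X_b)=\tfrac12E\Big[\{\phi_a(U)-\phi_a(U')\}\{E(X_b\mid\sigma(a)=U)-E(X_b\mid\sigma(a)=U')\}\Big].
\]
Put $q_{ab}=|\cov(X_a,X_b)|/(\omega_a\omega_b)$. Applying the coupling to the two conditional laws gives $\sum_{b\ne a}q_{ab}\le e^\varepsilon$. Also $q_{aa}\le1/4$. Since $q$ is symmetric, the variance is at most $\sum_{a,b}q_{ab}(\omega_a^2+\omega_b^2)/2\le2e^\varepsilon\sum_a\omega_a^2$.
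\end{proof}

\begin{lemma}\label{lem:order}
Let $Y_1<\dots<Y_m$ be the order statistics of independent variables on $[0,1]$ whose densities are at least $c$. Then $\sum_a\var(Y_a)\le c^{-2}$.
\end{lemma}

\begin{proof}
Let $F$ be the average of the distribution functions. Hoeffding's inequality, applied to the number of observations below a point, gives $\pr\{|F(Y_a)-a/m|>y\}\le2e^{-2my^2}$. Integrating gives $E\{F(Y_a)-a/m\}^2\le1/m$. The function $F^{-1}$ is $(1/c)$-Lipschitz, so $\var(Y_a)\le1/(mc^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Fix $\cZ$, and let $K_s$ be the law of $O$ given $S=s$. The value $s$ determines the ordered case doses $y$ and the ordered control doses $\bar y$. Under $K_s$, the two lists are independent. The list of cases has the law in Lemma~\ref{lem:var} with $A(a,j)=\exp g_j(y_a)$, because $h$, $e^{\beta z}$ and the normalizing constants cancel. The hypothesis on $A$ holds because $\|g\|\le\varepsilon$ and the doses lie in $[0,1]$.

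Let $s'$ be another value, with doses $y'$ and $\bar y'$. Put $\phi_a(j)=g_j(y'_a)-g_j(y_a)$, so that $\omega_a\le\varepsilon|y_a-y'_a|$. The matrices $A(a,j)e^{\tau\phi_a(j)}$, $0\le\tau\le1$, define an exponential family that joins the two laws of the list of cases. Each is a geometric mean of the two endpoint matrices, so each satisfies the hypothesis of Lemma~\ref{lem:var}. With $X=\sum_a\phi_a(\sigma(a))$, the sum of the two divergences between the endpoint laws is
\[
E_{\tau=1}(X)-E_{\tau=0}(X)=\int_0^1\var_\tau(X)\,d\tau\le2e^\varepsilon\varepsilon^2|y-y'|^2 .
\]
The same argument applies to the controls. Hence
\[
\KL(K_s\|K_{s'})+\KL(K_{s'}\|K_s)\le2e^\varepsilon\varepsilon^2\big(|y-y'|^2+|\bar y-\bar y'|^2\big).
\]
Now let $S,S'$ be conditionally independent copies given $\cZ$. The law of $O$ given $\cZ$ is the average of $K_{S'}$. By convexity of the divergence in each argument, the quantity in the theorem is at most the expectation of the last display at $(s,s')=(S,S')$. By Lemma~\ref{lem:order},
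\[
E|Y-Y'|^2=2\sum_aE\,\var(Y_a\mid\cZ)\le2\sum_a\var(Y_a)\le2/c^2,
\]
and likewise for the controls. This gives the bound $8e^\varepsilon\varepsilon^2/c^2$.
\end{proof}

\subsection*{A.3\quad Proof of Theorem~\ref{thm:power}}

All probabilities in this subsection refer to \eqref{eq:alt}. Write $\Delta=\beta-\gamma$, $T_i=\sum_jZ_{ij}R_{ij}$ and $\cG=\sigma(\cZ,O)$. Let $Q(X;\lambda)=\sup_y\pr(y\le X\le y+\lambda)$ be the concentration function, and write $Q(X\mid\cG;\lambda)$ for its conditional version. We use the Kolmogorov--Rogozin inequality \citep[Chapter 2]{petrov}: there is an absolute constant $C$ such that, for independent $X_i$ and $0<\lambda_i\le\lambda$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_iX_i;\lambda\Big)\le C\lambda\Big[\sum_i\lambda_i^2\{1-Q(X_i;\lambda_i)\}\Big]^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:anti}
In the setting of Theorem~\ref{thm:power}, if $\lambda\ge1$ and $\lambda^2/\nu\to0$, then $E\,Q(T\mid\cG;\lambda)\to0$.
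\end{lemma}

\begin{proof}
\emph{Step 1: one set, given $\cZ$.} Fix $k_i$ disjoint case--control pairs in set $i$. Condition on the unordered doses of each pair and on the doses of all other units. This determines $\cZ$, so it can only increase the expected concentration function. Now $T_i$ is a constant plus $\sum_lG_lB_l$, where $G_l$ is the dose gap in pair $l$ and the $B_l$ are independent Bernoulli variables with odds in $[c^4,c^{-4}]$.

The gaps are independent, and each exceeds $c/4$ with probability at least $1/2$. By Chebyshev's inequality, at least $k_i/4$ of them do so, except with probability $4/k_i$. Thus \eqref{eq:KR} gives
\begin{equation}\label{eq:prior}
E\,Q(T_i\mid\cZ;\ell)\le C(\ell+1)/\sqrt{k_i}\qquad(\ell\ge0).
\end{equation}
A single pair gives $E\,Q(T_i\mid\cZ;\ell)\le1-c^4/4$ for $\ell\le c/4$. Use this bound for small $k_i$ and \eqref{eq:prior} for large $k_i$. We obtain $\kappa_0>0$, depending only on $c$, such that
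\begin{equation}\label{eq:prior2}
E\,Q(T_i\mid\cZ;\kappa_0\sqrt{k_i})\le1-c^4/4\quad\text{for all }k_i\ge1 .
\end{equation}

\emph{Step 2: one set, given $\cG$.} Write $Q_i(\ell)=Q(T_i\mid\cG;\ell)$. These functions are independent across sets. As a function of $(\cZ,O_i)$, choose an interval of length $\ell$ that attains $Q_i(\ell)$, and let $F$ be the event that $T_i$ lies in it. Then $P_i(F)=EQ_i(\ell)$, while $\widetilde P_i(F)\le E\,Q(T_i\mid\cZ;\ell)$. Theorem~\ref{thm:info} and the data processing inequality give
\[
P_i(F)\log\frac1{\widetilde P_i(F)}\le J+\log2,\qquad
\widetilde P_i(F^c)\log\frac1{P_i(F^c)}\le J+\log2 .
\]
Recall that $J$ is bounded. The first inequality and \eqref{eq:prior} show that $EQ_i(\ell)\to0$ whenever $(\ell+1)^2/k_i\to0$. The second inequality and \eqref{eq:prior2} show that $E\{1-Q_i(\kappa_0\sqrt{k_i})\}\ge\kappa_1$ for a constant $\kappa_1>0$.

\emph{Step 3: all sets.} By passing to subsequences, it suffices to treat two cases. If $\max_ik_i/\lambda^2\to\infty$, the result follows from Step 2 and the bound $Q(T\mid\cG;\lambda)\le\min_iQ_i(\lambda)$.

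Otherwise, $k_i\le M\lambda^2$ for all $i$ and a constant $M$. Put $\kappa=\min(\kappa_0,M^{-1/2})$ and $\lambda_i=\kappa\sqrt{k_i}\le\lambda$. The sum $V=\sum_i\lambda_i^2\{1-Q_i(\lambda_i)\}$ has mean at least $\kappa^2\kappa_1\nu$, and variance at most $\sum_i\lambda_i^4\le\kappa^2\lambda^2\nu=o(\nu^2)$. Hence $V/\lambda^2\to\infty$ in probability. Applying \eqref{eq:KR} conditionally on $\cG$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(i) The shuffle test has level $\alpha$ given $\cZ$, so $\Psi\le\Psi^*$. In each set, tilt the case densities by $e^{-\Delta z}$ if $m_i=k_i$, and otherwise tilt the control densities by $e^{\Delta z}$. Given $\cZ$, the resulting law is $\pr_{g,\gamma,R}$. Exactly $\nu$ densities were tilted, so by Hoeffding's lemma the divergence of \eqref{eq:alt} from the tilted law is at most $\Delta^2\nu/8$. By the chain rule, the same bound holds for the expected conditional divergence given $\cZ$. Pinsker's and Jensen's inequalities then give $\Psi^*-\alpha\le\Delta\sqrt\nu/4$.

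(ii) Comparing the densities of a case and a control in one set gives $\beta\le\varepsilon+4\log(1/c)$, so $\Delta$ is bounded. Given $\cG$, the likelihood ratio of the reference law to the true law is
\[
\Lambda=e^{-\Delta T}/E(e^{-\Delta T}\mid\cG).
\]
This is decreasing in $T$, so at the observed data
\begin{equation}\label{eq:pLR}
p(g,\gamma)\le\Lambda .
\end{equation}
Choose $A\to\infty$ with $A=o(\Delta\sqrt\nu)$. By Markov's inequality and Lemma~\ref{lem:anti},
\[
\pr(\Lambda\ge e^{-A})\le\pr(\Lambda>e^A)+\pr(|\log\Lambda|\le A)\le e^{-A}+E\,Q(T\mid\cG;2A/\Delta)\to0 .
\]

(iii) We prove the version with $\gamma'$ and $\alpha'$, and put $\Delta'=\beta-\gamma'\in(0,\Delta]$. By (ii) and a subsequence argument, we may assume that $\Delta^2\nu$ is bounded.

Independently across sets, construct $S'_i$ whose law given $\cG$ is the law of $S_i$ given $\cZ$, maximally coupled with $S_i$. By Theorem~\ref{thm:info} and Pinsker's inequality, $\pr(S_i\ne S'_i)\le\sqrt J\to0$. Let $T'_i$ be the dose sum computed from $S'_i$, and put
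\[
X_i=T_i-E(T_i\mid\cZ),\quad X'_i=T'_i-E(T_i\mid\cZ),\quad \xi_i=-\Delta'X_i,\quad \xi'_i=-\Delta X'_i .
\]
The variables $X_i$ and $X'_i$ have the same law. Up to sign, $X_i=W_i-E(W_i\mid\cZ)$, where $W_i$ is the centered sum of the $k_i$ doses in the smaller outcome group. The Cauchy--Schwarz inequality, Jensen's inequality and Hoeffding's lemma give $Ee^{yX_i}\le e^{y^2k_i/2}$ for all real $y$. In particular, $\|X_i\|_8\le C\sqrt{k_i}$, and $Ee^{2\xi_i}$ and $Ee^{2\xi'_i}$ are bounded. By H\"older's inequality,
\[
\|\xi_i-\xi'_i\|_4\le C\sqrt{k_i}\,(\Delta-\Delta'+\Delta J^{1/16}).
\]
Since $(e^{x/2}-e^{y/2})^2\le(x-y)^2(e^x+e^y)/4$, it follows that
\begin{equation}\label{eq:hell}
\sum_iE\big(e^{\xi_i/2}-e^{\xi'_i/2}\big)^2\le C\nu\,(\Delta-\Delta'+\Delta J^{1/16})^2\to0 .
\end{equation}

Let $\Lambda_i=e^{\xi_i}/E(e^{\xi_i}\mid\cG)$ and $\Lambda'_i=e^{\xi'_i}/E(e^{\xi'_i}\mid\cG)$. The second denominator is at least one, because $E(\xi'_i\mid\cG)=0$. In any normed space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. Applying this in $L^2$, conditionally on $\cG$, gives
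\[
E\big(\sqrt{\Lambda_i}-\sqrt{\Lambda'_i}\big)^2\le4E\big(e^{\xi_i/2}-e^{\xi'_i/2}\big)^2 .
\]
Put $\Lambda=\prod_i\Lambda_i$ and $\Lambda'=\prod_i\Lambda'_i$. The pairs $(\Lambda_i,\Lambda'_i)$ are independent and each factor has mean one. By \eqref{eq:hell},
\[
E\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2=2-2\prod_iE\sqrt{\Lambda_i\Lambda'_i}\le\sum_iE\big(\sqrt{\Lambda_i}-\sqrt{\Lambda'_i}\big)^2\to0 ,
\]
and therefore $E|\Lambda-\Lambda'|\to0$.

By the Neyman--Pearson lemma, if $\Lambda$ is the likelihood ratio of a null law to an alternative, the greatest power at level $\alpha$ is
\[
\min_{y\ge0}\big\{\alpha y+E(1-y\Lambda)_+\big\},
\]
and the minimum is attained at some $y\le1/\alpha$. Apply this formula conditionally on $\cG$. With $(\Lambda,\alpha')$, it gives the conditional power of the shuffle test at $\gamma'$, randomized at its critical value. With $(\Lambda',\alpha)$, it gives the power envelope given $\cZ$, whose mean is $\Psi^*$. The two means differ by at most $(\alpha-\alpha'+E|\Lambda-\Lambda'|)/\alpha'\to0$. Removing the randomization costs at most $E\,Q(T\mid\cG;1)$, which tends to zero by Lemma~\ref{lem:anti}.
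\end{proof}

\subsection*{A.4\quad Proof of Theorem~\ref{thm:unknown}}

(i) Condition on the doses $z_l^{\pm}$, which fixes the groups $H_e$. By \eqref{eq:pairs}, Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\sum_{l\in H_e}B_l-\Big\{\frac L2\log\frac{|\cE|}\delta\Big\}^{1/2}<\sum_{l\in H_e}\expit(\theta^Tv_l+\gamma G_l)\quad\text{for all }e\in\cE .
\end{equation}
Suppose that \eqref{eq:good} holds and $|\theta-\widehat\theta|>r$. Choose $e\in\cE$ within distance $\rho$ of $(\theta-\widehat\theta)/|\theta-\widehat\theta|$. For $l\in H_e$,
\[
(\theta-\widehat\theta)^Tv_l\le-\rho|\theta-\widehat\theta|\le-t_e .
\]
Thus \eqref{eq:te} at $t=t_e$ contradicts \eqref{eq:good}. On the event \eqref{eq:good} we therefore have $|\theta-\widehat\theta|\le r$. By Theorem~\ref{thm:exact}(ii), $\widehat p\le\alpha$ then implies $p(g^\theta,\gamma)\le\alpha-\delta$. By Theorem~\ref{thm:exact}(i), the rejection probability is at most $\delta+(\alpha-\delta)=\alpha$. No independence between the calibration pairs and the matched sets was used.

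(ii) and (iii). Take $\varepsilon=D|\theta|$ in Condition~\ref{cond:main}. Under \eqref{eq:alt}, $B_l$ has conditional mean $\expit(\theta^Tv_l+\beta G_l)$. Since $\beta>\gamma$ and $\widehat\theta-\theta=O_P(L^{-1/2})$,
\[
\sum_{l\in H_e}B_l\ge\sum_{l\in H_e}\expit(\widehat\theta^Tv_l+\gamma G_l)-O_P(\sqrt L).
\]
With probability tending to one, the arguments of $\expit$ are bounded and $|H_e|\ge cL$. The left side of \eqref{eq:te} then decreases on $0\le t\le1$ at a rate of at least a constant times $L$. In both parts $\log(1/\delta)=o(L)$, so $r=O_P[\{\log(1/\delta)/L\}^{1/2}]$. By Theorem~\ref{thm:exact}(ii), when $r$ is finite,
\[
\widehat p\le\delta+p(g^\theta,\gamma+\zeta),\qquad
\zeta=(r+|\widehat\theta-\theta|)D=O_P\big[D\{\log(1/\delta)/\nu\}^{1/2}\big].
\]

In (ii), $\zeta\le\Delta/2$ with probability tending to one, and Theorem~\ref{thm:power}(ii) applies at $\gamma+\Delta/2$.

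In (iii), $\zeta=o_P(\nu^{-1/2})$. There is then a deterministic $\gamma'=\gamma+o(\nu^{-1/2})$ such that $\gamma+\zeta\le\gamma'$ with probability tending to one. Eventually $\gamma'<\beta$, because $\Delta\sqrt\nu$ is bounded away from zero. The last statement of Theorem~\ref{thm:power}, with $\alpha'=\alpha-\delta$, completes the proof. \qed

\subsection*{A.5\quad Proof of Theorem~\ref{thm:unique}}

A class of shuffles is complete, and it has the closed form by Theorem~\ref{thm:exact}. Conversely, let $\cA$ be complete and have the closed form. Regard the values of $S$ as sets of ranks, and write $\cA_s=\{\pi\in\cA:S(\pi)=s\}$. Let $s$ contain $k$ but not $k+1$, and let $s'$ be obtained from $s$ by replacing $k$ with $k+1$. Let $\tau$ exchange ranks $k$ and $k+1$. For a real matrix $A$, write $A(\pi)=\sum_jA_{j\pi(j)}$.

\emph{Claim.} If $A$ has unique maximizers $\pi$ on $\cA_s$ and $\pi'$ on $\cA_{s'}$, then $\pi'=\tau\pi$.

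To prove the claim, put $g_j(z_{(l)})=M(A_{jl}+R_j\kappa_l)$, where $\kappa_k=0$ and $\kappa_{k+1}=A(\pi)-A(\pi')$. Take $\kappa_l$ large and positive on $s\cap s'$, and large and negative outside $s\cup s'$. Then $\pi$ and $\pi'$ are the only maximizers of $\sum_jg_j(z_{(\pi(j))})$ on $\cA$. As $M\to\infty$, the law conditional on $\cA$ concentrates on them, and the odds of $\pi'$ to $\pi$ are
\[
\exp\Big\{\gamma\sum_ju_j(z_{(\pi'(j))}-z_{(\pi(j))})\Big\}.
\]
Apply the closed form to the sum of the case ranks. It shows that $u=R$ maximizes these odds. Hence, in passing from $\pi$ to $\pi'$, no case moves down and no control moves up. The sum of the case ranks rises by exactly one. So exactly one case and one control move, each by one rank, which proves the claim.

Any $\pi\in\cA_s$ is the unique maximizer on $\cA_s$ for a generic $A$ close to its permutation matrix. Hence $\tau\pi\in\cA$, and the same holds for members of $\cA_{s'}$. Exchanges of an adjacent case and control connect each class of shuffles, so $\cA$ is a union of such classes.

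Next take any $\pi\in\cA_s$ and $\pi'\in\cA_{s'}$. Let $A$ equal one at the four entries that $\pi$ and $\pi'$ use in columns $k$ and $k+1$, and zero elsewhere, and perturb it slightly to break ties. The two entries used by $\pi$ are never used in $\cA_{s'}$, and conversely. The two maximizers therefore agree with $\pi$ and $\pi'$, respectively, at ranks $k$ and $k+1$. By the claim, the units that $\pi$ places at these ranks are determined by $\pi'$. Thus all members of $\cA_s$ place the same case at rank $k$ and the same control at rank $k+1$.

For any $a$ and $b$, choose $s$ so that the $a$th case is immediately followed by the $b$th control. We conclude that all classes in $\cA$ have the same $a$th case and the same $b$th control. So $\cA$ is a single class.

Finally, the collection of all permutations contains $m!(n-m)!$ classes, which is more than one when $n\ge3$. \qed

\subsection*{A.6\quad Proof of Proposition~\ref{prop:amp}}

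Choose doses $z_1<z_2<z_3$ with $\gamma(z_3-z_1)>\beta(z_2-z_1)$, and let $R=(1,0,0)$. Set $g_1(z_3)=g_2(z_1)=g_3(z_2)=-M$, and set the other six values to zero. Extend each $g_j$ by quadratic interpolation, and take $h(z)=e^{-Kz^2}$ with $K$ large. All the dose densities are then normal.

As $M\to\infty$, only the assignments $(z_1,z_2,z_3)$ and $(z_2,z_3,z_1)$ keep positive probability. The log odds of the second are $\gamma(z_3-z_1)$ under hidden bias $\gamma$ with $u=(1,1,0)$. They are $\beta(z_2-z_1)$ under $\pr_{g,\beta,R}$. For a large fixed $M$, the corresponding means $\mu_0$ and $\mu_1$ of the case's dose therefore satisfy $\mu_0>\mu_1$.

By the law of large numbers, $T/I$ concentrates at $\mu_0$ under the first law and at $\mu_1$ under the second. This proves (i) and the first assertion of (ii). For the shuffle test, \eqref{eq:pLR} bounds the $p$-value by a product of $I$ independent and identically distributed factors. These are positive, nonconstant and of mean one, so their logarithms have negative mean. The product therefore tends to zero. \qed

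\subsection*{A.7\quad Proof of Theorem~\ref{thm:hard}}

We reduce from 3-SAT. Let the formula have $p$ variables and $q$ clauses.

\emph{The graph.} Create junctions $a_0,\dots,a_p$ and $b_0,\dots,b_q$. A \emph{branch} between two junctions is a directed path
\[
\text{junction}\to e\to f\to\text{next junction}
\]
with two new vertices $e$ and $f$. Join $a_{l-1}$ to $a_l$ by two branches, one for each truth value of variable $l$. Join $b_{l-1}$ to $b_l$ by three branches, one for each literal of clause $l$. Add the \emph{bridge} $a_p\to b_0$. Add a \emph{shortcut} from the $f$ vertex of each variable branch to the $f$ vertex of every clause branch whose literal it makes false. The graph is acyclic. Let it have $n$ vertices, numbered $\iota(v)\in\{1,\dots,n\}$ in topological order.

\emph{The matched set.} Put $K=6n^2$. Vertex $v$ supplies the dose $z_v=\iota(v)+K$ if it is an $f$ vertex, and $z_v=\iota(v)$ otherwise. Each vertex $v\ne b_q$ also supplies a unit. The \emph{allowed} doses of this unit are $z_v$ and those $z_{v'}$ for which $v\to v'$ is an arc. One further unit has $z_{a_0}$ as its only allowed dose. The case is the unit of $a_p$, and $t=z_{b_0}$. Set
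\[
g/\log2=
\begin{cases}
-K&\text{for a move along an arc $e\to f$,}\\
-K/2&\text{for the move along the bridge,}\\
0&\text{for every other allowed dose,}\\
-4nK&\text{for a dose that is not allowed.}
\end{cases}
\]

Consider an assignment that uses only allowed doses. The extra unit displaces the unit of $a_0$, which displaces another unit, and so on until $z_{b_q}$ is taken. All other units keep their own doses, because the graph is acyclic. Allowed assignments therefore correspond to paths from $a_0$ to $b_q$. Such an assignment has $T\ge t$ exactly when its path uses the bridge.

\emph{The weights.} Given $u$, assign cost $1-u_e$ to each arc $e\to f$, cost $u_f$ to each arc from $f$ to a junction, cost $1/2$ to the bridge, and cost zero to all other arcs. From the base-2 logarithm of each weight in \eqref{eq:perm}, subtract the constant $\sum_{v\ne b_q}u_vz_v+u_{\mathrm{extra}}z_{a_0}$. A path then has log weight
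\[
-K\times\text{cost}+\sum_{v\to v'}u_v\{\iota(v')-\iota(v)\},
\]
where the sum is over its arcs and lies in $[0,n]$. In particular, every path has log weight at least $-nK$. An assignment that is not allowed has log weight at most $-4nK+n(K+n)\le-nK-K/2$.

\emph{Satisfiable formulas.} Select the variable branches of a satisfying assignment, and the branch of one true literal in each clause. Put $(u_e,u_f)=(1,0)$ on the selected branches and $(u_e,u_f)=(0,1)$ on the others. The selected path through the bridge has cost $1/2$. A path that avoids the bridge contains a segment $e\to f\to f'\to\text{junction}$, where $f\to f'$ is a shortcut. The two branches involved cannot both be selected, so this path has cost at least one. Hence one assignment with $T\ge t$ outweighs every assignment with $T<t$ by a factor of at least $2^{K/2-n}$. It follows that
\[
\pr(T<t\mid\cZ)\le n!\,2^{n-K/2}\le2^{-n}.
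\]

\emph{Unsatisfiable formulas.} Fix any $u$. A path through the bridge chooses truth values and one literal from each clause, and at least one chosen literal is false. Taking the corresponding shortcut avoids the bridge. It lowers the cost by at least $1/2$, since all costs are nonnegative. Hence every assignment with $T\ge t$, allowed or not, is outweighed by some other assignment by a factor of at least $2^{K/2-n}$. It follows that $\pr(T\ge t\mid\cZ)\le n!\,2^{n-K/2}\le2^{-n}$ for every $u$.

The construction takes polynomial time, and all its integers are at most $24n^3$ in absolute value. \qed

\end{document}
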